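# THE ASYMPTOTIC PERIOD OF UNDISCOUNTED VALUE ITERATION AT A SINGLE STATE

Claude

*Autonomous unpublished manuscript*

For an undiscounted Markov Decision Problem with finitely many states and alternatives, we ask whether the maximal $n$-period reward from one given state, less $n$ times the gain of that state, converges for every final reward vector. The answer is known for states that are recurrent under a maximal gain policy. We extend it to all states by identifying the asymptotic period of a state with the orbit length of a polyhedron under a cyclic shift. For rational data, deciding convergence at a state is coNEXP-complete, even if all rewards are zero and only three states offer a choice. The problem is polynomial for uncontrolled chains and for deterministic problems, and coNP-complete for unichain problems.

*Key words.* Markov Decision Problems, value iteration, transient states, periodicity, computational complexity.

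## 1. Introduction

Consider an undiscounted Markov Decision Problem (MDP) with states $\Omega=\{1,\dots,N\}$, finite sets of alternatives $K(i)$, one-step rewards $q_i^k$ and transition probabilities $P_{ij}^k$. From a final reward vector $v(0)$, value iteration generates

$$v(n+1)=Qv(n),\qquad Qx_i=\max_{k\in K(i)}\Big\{q_i^k+\sum_jP_{ij}^kx_j\Big\}.\tag{1.1}$$

Let $g^*$ be the maximal gain vector. Brown [4] proved that $v(n)-ng^*$ is bounded. Following work of Lanery [9], Schweitzer and Federgruen [12] found the least integer $d^*$ such that this sequence is asymptotically $d^*$-periodic for all $v(0)$. They also determined the period of each component in the set $R^*$ of states that are recurrent under some maximal gain policy. Both are read off from the graph of one randomized policy.

This paper concerns the remaining components. Given an arbitrary state $i$, does

$$\lim_{n\to\infty}\,[v(n)-ng^*]_i\quad\text{exist for every }v(0)\in\mathbb R^N\,?\tag{1.2}$$

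More generally, what is the least asymptotic period $d_i$ of this component that is valid for all $v(0)$? The question arises in two ways:

(a) A planner who knows the initial state needs only one component of $v(n)$. That component may converge even though the process is certain to enter a periodic subchain.

(b) With zero rewards, $v(n)_i$ is the support function, evaluated at $v(0)$, of the set of distributions attainable from $i$ at time $n$. Then (1.2) says that these sets converge in the Hausdorff metric. Such limits are studied for imprecise Markov chains [6].

We show that $d_i$ is the orbit length of a polyhedron in $\mathbb R^{N'}$, $N'\le N+1$, under a cyclic shift of coordinates (Theorem 3.2). One might hope to reduce this to a condition on policies as simple as that of [12]. Our main result excludes any efficiently checkable condition. For rational data the picture is as follows.

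| Question | Complexity |
|---|---|
| Convergence at all states, or at a given $i\in R^*$ | polynomial [12], [1] |
| (1.2) for uncontrolled chains or deterministic MDPs | polynomial (Theorem 3.3) |
| (1.2) for unichain MDPs | coNP-complete (Theorem 5.4) |
| (1.2) in general, and already with zero rewards and three states that offer a choice | coNEXP-complete (Theorem 5.3) |

Thus convergence at one state is provably harder to decide than convergence at all states together. We also exhibit $N$-state problems in which (1.2) fails, although the limit exists for every integer vector $v(0)$ with entries up to $\exp\exp(c\sqrt{N\log N})$ (Theorem 5.5).

Akian and Gaubert [1] extended the global theory to convex monotone homogeneous maps with an eigenvector. The deterministic case belongs to max-plus algebra. There Sergeev and Schneider [13] describe the ultimate behavior of matrix powers, and they discuss Gavalec's NP-hardness result for the periodicity of single entries. Single entries correspond to final rewards equal to $-\infty$, which (1.2) does not allow. For stochastic problems, the closest lower bound known to us is that of Balaji et al. [2]: finding an optimal first decision for a horizon given in binary is EXPTIME-complete. Doyen, Massart and Shirmohammadi [8] study whether the probability mass can be concentrated in a given set, and Varonka and Watanabe [15] study whether value iteration from a given vector hits a given vector. We know of no earlier characterization of $d_i$ outside $R^*$ for general MDPs, and of no complexity bound for (1.2).

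Several ingredients of our reduction are borrowed. Subtraction is simulated by carrying an offset, as in [2]. Cycles of prime lengths are a standard source of long periods; for MDPs see [5]. Reading bits from a real number by a piecewise linear recursion is familiar from neural computation [14], as is letting one unit with memory do the work of many [7]. The new step is to make the oscillation itself carry a certificate of exponential length, and to conceal all of it from state $i$ unless the certificate is correct.

In §2 we collect preliminaries. In §3 we characterize $d_i$ and derive the upper bounds. In §4 we show how periodic solutions of (1.1) can verify a tiling, and §5 contains the lower bounds.

## 2. Notation and preliminaries

Write $P_i^kx=\sum_jP_{ij}^kx_j$. A *decision state* is a state with more than one alternative. Policies are stationary and may be randomized; $P(f)$ is the transition matrix of policy $f$, and a *subchain* is a closed irreducible set of states.

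One has $P_i^kg^*\le g_i^*$ for all $k$. Let $L(i)$ be the set of alternatives for which equality holds, and let $T$ be the operator (1.1) with $L(i)$ in place of $K(i)$. Fix a solution $v$ of $v+g^*=Tv$, which exists (cf. [11, chapter 9]), and put

$$b_i^k=q_i^k-g_i^*+P_i^kv-v_i,\qquad Ux_i=\max_{k\in L(i)}\{b_i^k+P_i^kx\}.$$

Then $\max_{k\in L(i)}b_i^k=0$ and $T(v+x+\lambda g^*)=v+Ux+(\lambda+1)g^*$. If all rewards are zero we take $v=0$, so that $U=Q$.

We use the following results of [12] (see (2.12), Lemma 2.2 and Theorems 3.1 and 5.1 there).

**LEMMA 2.1.** (a) *A policy is maximal gain if and only if it uses only alternatives in $L(j)$ in every state $j$, and only alternatives with $b_j^k=0$ in its recurrent states.*

(b) *There is a maximal gain policy $f^*$ with recurrent set $R^*$ such that every subchain of a maximal gain policy lies within a subchain of $f^*$ and has a period divisible by the period of the latter.*

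*Denote the subchains of $f^*$ by $R^{*\alpha}$ $(\alpha=1,\dots,n^*)$, their periods by $d(\alpha)$, and the least common multiple of these periods by $d^*$.*

(c) *For every $v(0)$, we have $v(n+1)=Tv(n)$ for all large $n$, and $v(nd^*+r)-(nd^*+r)g^*$ converges as $n\to\infty$ for each $r$.*

Number the cyclically moving subsets $R^{*\alpha,t}$ of $R^{*\alpha}$, with $t$ taken modulo $d(\alpha)$, so that $f^*$ moves from $R^{*\alpha,t}$ to $R^{*\alpha,t+1}$. Call the pairs $(\alpha,t)$ *phases*, and let $\Gamma$ be the set of phases. Write $\gamma(j)$ for the phase of $j\in R^*$, and $(\alpha,t)+n=(\alpha,t+n)$. The *shift* $\sigma$ acts on $\mathbb R^\Gamma$ by $(\sigma y)_\gamma=y_{\gamma+1}$ and has order $d^*$.

In statements about complexity, the MDP is listed explicitly, with rational data in binary. The vectors $g^*$, $v$ and the sets $R^{*\alpha,t}$ can be found in polynomial time by linear programming and graph search (cf. [11, chapter 9], [1, §6.3]). NEXP is nondeterministic time $2^{\mathrm{poly}}$, and coNEXP is the class of complements.

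A *limit cycle* is a $d^*$-periodic sequence $u:\mathbb Z\to\mathbb R^N$ with $u(n+1)=Uu(n)$. Define $d_i$ as the least $J\ge1$ such that $u(n+J)_i=u(n)_i$ for all limit cycles $u$ and all $n$. Clearly $d_i$ divides $d^*$.

**LEMMA 2.2.** (a) *For each $v(0)$ there is a limit cycle $u$ with $v(n)-ng^*-v-u(n)\to0$.*

(b) *Fix $i$, $J\ge 1$ and $r$. The sequence $[v(nJ+r)-(nJ+r)g^*]_i$ converges for every $v(0)$ if and only if $d_i$ divides $J$. In particular, (1.2) holds if and only if $d_i=1$.*

PROOF. (a) By Lemma 2.1(c), $e(n)=v(n)-ng^*-v$ satisfies $e(n+1)=Ue(n)$ for large $n$ and converges along each residue class modulo $d^*$. Pass to the limit.

(b) Sufficiency follows from (a). For necessity, let $u$ be a limit cycle and take $v(0)=v+u(0)+\lambda g^*$. Since $u$ is bounded and $P_j^kg^*<g_j^*$ for $k\notin L(j)$, we have $v(n)=v+u(n)+(\lambda+n)g^*$ for all $n\geq 0$ if $\lambda$ is large. The periodic sequence $u(nJ+r)_i$ therefore converges, and so it is constant. The same holds for every translate of $u$ in time. Hence $J$ is a common period of the $i$th components of all limit cycles, and these periods are the multiples of $d_i$. ∎

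For $i\in R^{*\alpha}$ one has $d_i=d(\alpha)$ by [12, Theorem 5.4], so our notation agrees with that of [12].

## 3. The period of an arbitrary state

Call a $d^*$-periodic sequence $w:\mathbb Z\to\mathbb R^N$ a *supersolution* if $w(n+1)\ge Uw(n)$ for all $n$. For $y\in\mathbb R^\Gamma$, let $S(y)$ be the set of supersolutions with

$$w(n)_j\ge y_{\gamma(j)+n}\qquad(j\in R^*,\ n\in\mathbb Z).$$

Parts (a) and (b) of the next lemma are variants of [12, Lemma 5.2] and of the maximum principle in [1].

**LEMMA 3.1.** (a) *If $w$ is a supersolution, then $w(n+1)=Uw(n)=P(f^*)w(n)$ on $R^*$, and there is a $y\in\mathbb R^\Gamma$ with $w(n)_j=y_{\gamma(j)+n}$ for $j\in R^*$.*

(b) *If $u$ is a limit cycle, $w$ is a supersolution and $u\le w$ on $R^*$ at all times, then $u\le w$.*

(c) *Each $S(y)$ has a least element $u^y$, and the limit cycles are exactly the sequences $u^y$.*

PROOF. (a) On $R^*$ we have $w(n+1)\ge Uw(n)\ge P(f^*)w(n)$, by Lemma 2.1(a). Multiply by the equilibrium distribution of $f^*$ on $R^{*\alpha}$, which is strictly positive there, and sum over a period. This shows that equality holds throughout. Hence $w(n)=P(f^*)^{d^*}w(n)$ on $R^*$. The subchains of $P(f^*)^{d^*}$ are the sets $R^{*\alpha,t}$, so $w(n)$ is constant on each of them. The equation $w(n+1)=P(f^*)w(n)$ now gives the stated form.

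(b) Suppose that the maximum of $u(n)_j-w(n)_j$ is positive. Let $A$ be the set of pairs $(n,j)$ attaining it, with $n$ taken modulo $d^*$. For $(n,j)\in A$ choose $k=k(n,j)\in L(j)$ with

$$u(n)_j=b_j^k+P_j^ku(n-1).\tag{3.1}$$

Then $u(n)_j-w(n)_j\le P_j^k[u(n-1)-w(n-1)]$, so $(n-1,l)\in A$ whenever $P_{jl}^k>0$. These transitions define a Markov chain on $A$. Let $\pi$ be a stationary distribution of it. Averaging (3.1) under $\pi$ shows that $b_j^{k(n,j)}=0$ on the support of $\pi$.

Let $\bar\pi$ be the marginal of $\pi$ on $\Omega$. Where $\bar\pi_j>0$, let the policy $f$ choose $k$ with probability proportional to $\sum\{\pi(n,j):k(n,j)=k\}$. Elsewhere let it choose an alternative in $L(j)$ with $b_j^k=0$. Then $f$ is maximal gain and $\bar\pi P(f)=\bar\pi$. So $\bar\pi$ is supported in $R^*$, where $u\le w$. This is a contradiction.

(c) Constant sequences with equal components are limit cycles. Hence $S(y)$ contains the constant $\max y$, and by (b) it is bounded below by $\min y$. As $U$ is monotone, the componentwise infimum $u^y$ belongs to $S(y)$.

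On $R^*$ the equation $u^y(n+1)=Uu^y(n)$ holds by (a). It holds elsewhere because a component with strict inequality could be lowered. Conversely, if $u$ is a limit cycle and $y$ is given by (a), then $u\in S(y)$, and $u$ is the least element by (b). ∎

Put $h_i(y)=u^y(0)_i$. The elements of $S(\sigma y)$ are the translates by one step of those of $S(y)$, so

$$u^y(n)_i=h_i(\sigma^ny).\tag{3.2}$$

We now describe $h_i$ in terms of the control problem. Consider nonnegative numbers $x(m,j,k)$ and $\nu(m,j)$, where $m$ is taken modulo $d^*$, $k\in L(j)$, and $\nu(m,j)=0$ for $j\notin R^*$, subject to

$$\sum_kx(m,j,k)+\nu(m,j)=\mathbf 1\{(m,j)=(0,i)\}+\sum_{l,k}x(m-1,l,k)P_{lj}^k.\tag{3.3}$$

The *phase polyhedron* $\Phi_i$ consists of all $(c,\mu)\in\mathbb R\times\mathbb R^\Gamma$ such that, for some solution of (3.3),

$$c\le\sum_{m,j,k}x(m,j,k)\,b_j^k,\qquad \mu_\gamma=\sum\{\nu(m,j):\gamma(j)-m=\gamma\}.$$

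These are the flow equations of a process that starts at $i$, uses alternatives in the sets $L(j)$, and is stopped in $R^*$ at a time $\tau$. The vector $\mu$ is the distribution of the final phase minus $\tau$, and $-c$ bounds the expected loss incurred on the way. Let $\sigma$ act on $\mathbb R\times\mathbb R^\Gamma$ by $(c,\mu)\mapsto(c,\sigma\mu)$.

**THEOREM 3.2.** *For every state $i$, the period $d_i$ is the least $J\ge1$ with $\sigma^J\Phi_i=\Phi_i$. In particular, (1.2) holds if and only if $\Phi_i$ is invariant under the shift.*

PROOF. The number $h_i(y)$ is the value of the linear program that minimizes $w(0)_i$ subject to

$$w(-m)_j-P_j^kw(-m-1)\ge b_j^k\quad(k\in L(j)),\qquad w(-m)_j\ge y_{\gamma(j)-m}\quad(j\in R^*).$$

The constraints of its dual are (3.3). Hence

$$h_i(y)=\max\{c+\langle\mu,y\rangle:(c,\mu)\in\Phi_i\}.$$

The polyhedron $\Phi_i$ is closed under decreasing $c$. By conjugate duality it is therefore the set of $(c,\mu)$ with $c+\langle\mu,y\rangle\le h_i(y)$ for all $y$. As $\sigma$ permutes coordinates, $\sigma^J\Phi_i=\Phi_i$ if and only if $h_i\circ\sigma^J=h_i$. By (3.2) and Lemma 3.1(c), the latter means that $d_i$ divides $J$. ∎

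EXAMPLE 1. Let all rewards be zero, and let states 1 and 2 lead to each other. In state 3 one chooses $p$ from a finite set $\mathcal P\subset[0,1]$ and moves to 1 with probability $p$, and to 2 otherwise. Then $d^*=2$, and the shift reflects the interval spanned by $\mathcal P$ about $1/2$. Thus $d_3=1$ if and only if $\min\mathcal P+\max\mathcal P=1$. Outside $R^*$, the period depends on the values of the probabilities as well as on their supports.

**THEOREM 3.3.** (a) *If there is no decision state, or if all transitions are deterministic, then $d_i$ can be computed in polynomial time.*

(b) *The property $d_i>1$ can be verified nondeterministically in time polynomial in $d^*$ and the input length. Hence deciding (1.2) is in coNEXP, and it is in coNP for MDPs with bounded $n^*$.*

PROOF. (a) Without decision states, $b=0$ and $R^*$ is closed. Let $X_m$ be the chain and $\tau$ its entrance time into $R^*$. The sequence $E_i[y_{\gamma(X_\tau)-\tau+n}]$ is a limit cycle and equals $u^y$. So $h_i(y)=\sum_\gamma a_\gamma y_\gamma$, where $a$ is the distribution of $\gamma(X_\tau)-\tau$. The numbers $a_{\alpha,t}$ are absorption probabilities of the chain $(X_m,\ m\bmod d(\alpha))$, which has at most $N^2$ states.

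With deterministic transitions, the least element of $S(y)$ is given by longest paths, and $h_i(y)=\max_\gamma(a_\gamma+y_\gamma)$. Here $a_\gamma$ is the largest sum of the $b_l^k$ along a path that uses alternatives in the sets $L(l)$ and leads from $i$ to some $j\in R^*$ in $m$ steps, with $\gamma(j)-m=\gamma$. We put $a_\gamma=-\infty$ if there is no such path. As $b\le0$, the $a_{\alpha,t}$ are found by a shortest path computation on $Nd(\alpha)$ nodes.

In both cases $h_i$ determines $a$. So $d_i$ is the least common multiple over $\alpha$ of the least periods of $t\mapsto a_{\alpha,t}$.

(b) A nonconstant periodic sequence increases somewhere. Thus $d_i>1$ if and only if some limit cycle has $u(1)_i>u(0)_i$. Guess a maximizing alternative $k(n,j)\in L(j)$ for each state and each $n$ modulo $d^*$. It remains to test the linear system

$$u(n+1)_j=b_j^{k(n,j)}+P_j^{k(n,j)}u(n)\ge b_j^k+P_j^ku(n)\quad(k\in L(j)),\qquad u(1)_i>u(0)_i,\tag{3.4}$$

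in $Nd^*$ unknowns. Finally, $\sum_\alpha d(\alpha)\le N$ gives $d^*\le\min(2^N,N^{n^*})$. ∎

Part (a) is essentially classical; for the deterministic case compare [13]. We now show that the bounds in part (b) cannot be improved.

## 4. Computation by limit cycles

In this section all rewards are zero. A *base* is a set $\mathcal C$ of states, each with one alternative, which are permuted deterministically. We write $c+1$ for the successor of $c$. The *order* of the base is the least common multiple of its cycle lengths.

A *network* is an MDP consisting of a base and of *inner* states that are transient under every policy. For a network, $R^*=\Gamma=\mathcal C$, and $d^*$ is the order of the base. Lowering $u^y(n)_c$ to $y_{c+n}$ for all $c\in\mathcal C$ does not leave $S(y)$, so $h_c(y)=y_c$. By Lemma 3.1, the functions $h_j$ are the unique solution of

$$h_c(y)=y_c\quad(c\in\mathcal C),\qquad h_j(\sigma y)=\max_k\sum_lP_{jl}^kh_l(y)\quad(j\text{ inner}).\tag{4.1}$$

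They are positively homogeneous, and $\min y\le h_j(y)\le\max y$.

Fix a base containing an absorbing state $o$. A network is *standard* if its probabilities are multiples of $1/16$, each inner state has at most two alternatives, and each of these alternatives leads to $o$ with probability at least $1/2$. A *signal of size $S$* is a function $X=h_{x^+}-h_{x^-}$ on $\mathbb R^{\mathcal C}$, where $x^+$ and $x^-$ are states of a standard network with at most $S$ inner states.

**LEMMA 4.1.** (a) *The functions $y_c-y_{c'}$ are signals of size $0$. If $X$ is a signal, then $-X$ and $X\circ\sigma^m$ are signals of the same size, for every integer $m$.*

(b) *Let $X_1,\dots,X_r$ be signals of total size $S$. Let each of $\ell_1,\ell_2$ be a sum of at most four terms taken, with repetition, from $\pm Z,\pm X_1,\dots,\pm X_r$. Then the equation*

$$16\,Z\circ\sigma=\max(\ell_1,\ell_2)\tag{4.2}$$

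*has a unique solution $Z$ on each orbit of $\sigma$, and $Z$ is a signal of size $S+2$. The same holds with $\min$ in place of $\max$.*

PROOF. (a) For $-X$, interchange $x^+$ and $x^-$. For $X\circ\sigma^m$, redirect every transition from an inner state to a base state $c$ so that it leads to $c+m$. By (4.1) this replaces $h_j$ by $h_j\circ\sigma^m$ for all inner $j$. If $x^+$ or $x^-$ is a base state, advance it by $m$ as well.

(b) Each orbit is finite, and on it (4.2) is the fixed point equation of a contraction with modulus $1/4$. This gives existence and uniqueness.

Take the given networks, with disjoint sets of inner states, and add states $z^+$ and $z^-$ to represent $Z$. Pad each $\ell_a$ to four terms with the zero signal $y_o-y_o$. Every term now has a plus state and a minus state. Alternative $a\in\{1,2\}$ of $z^+$ assigns probability $1/16$ to each of the four plus states of $\ell_a$ and to each of the four minus states of $\ell_{3-a}$. The only alternative of $z^-$ assigns $1/16$ to each of the eight minus states. In all cases the remaining probability $1/2$ goes to $o$.

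Subtracting the equations (4.1) for $z^+$ and $z^-$ shows that $h_{z^+}-h_{z^-}$ satisfies (4.2). For $\min$, apply the result to $-Z$. ∎

In particular, if $X$ and $X'$ are signals, then so are

$$(X-X')/16,\qquad X\wedge X'=\min(X,X')/16,\qquad X\vee X'=\max(X,X')/16,$$

at the cost of two further states.

Let $\varphi$ be a Boolean formula with negations on variables only, and assign a signal $X_a$ to each variable. Replace the literals by $\pm X_a$ and the connectives by the operations $\wedge,\vee$ just defined. The result is a signal $\hat\varphi$, whose size is at most the length of $\varphi$ times two more than the largest size of the $X_a$. Call variable $a$ true at $y$ if $X_a(y)>0$. Induction on the formula gives

$$\hat\varphi(y)>0\ \Rightarrow\ \varphi\text{ is true at }y,\quad\text{and the converse holds if no }X_a(y)\text{ is zero.}\tag{4.3}$$

Only signs matter in (4.3), so the repeated division by 16 is harmless.

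An instance of TILING consists of tiles $0,\dots,k$, two sets $\mathcal H,\mathcal V$ of ordered pairs of tiles, and an integer $s\ge2$ in binary. It asks for an assignment of tiles to $\{0,\dots,s-1\}^2$ with tile $0$ at $(0,0)$, such that horizontally adjacent pairs lie in $\mathcal H$ and vertically adjacent pairs lie in $\mathcal V$. This problem is NEXP-complete ([10, chapter 20]; it is used in this form in [3]).

**THEOREM 4.2.** *From an instance of TILING one can construct in polynomial time a standard network, on a base of odd order $D>1$, and a signal $Y$ given by two of its inner states, such that a tiling exists if and only if $Y(y)>0$ for some $y$.*

PROOF. *Step 1: tilings as periodic sequences.* Let $p_1,\dots,p_m$ be the first $m$ odd primes, with $m$ least such that $D=p_1\cdots p_m\ge s^2$. Their sum is polynomial in $\log s$.

A *record* is a string $\beta$ of $r$ bits that encodes three nonnegative integers $(\xi,\eta,\theta)$, with enough bits for two coordinates and a tile. Let $\psi(\beta)$ state that $\beta=(0,0,0)$. Let $\varphi(\beta,\beta',\beta'')$ state that

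- if $\xi<s-1$, then $(\xi',\eta')=(\xi+1,\eta)$ and $(\theta,\theta')\in\mathcal H$;
- if $\eta<s-1$, then $(\xi'',\eta'')=(\xi,\eta+1)$ and $(\theta,\theta'')\in\mathcal V$.

Both are Boolean formulas of polynomial length. A tiling exists if and only if there is a $D$-periodic sequence of records satisfying

$$\psi(\beta(0))\quad\text{and}\quad\varphi(\beta(n),\beta(n+1),\beta(n+s))\ \text{ for all }n.\tag{4.4}$$

Indeed, (4.4) implies inductively that $\beta(\xi+s\eta)$ has coordinates $(\xi,\eta)$ for $0\le\xi,\eta<s$, and the tiles in these records form a tiling. Conversely, list a tiling row by row and put $\beta(n)=(s-1,s-1,0)$ for $s^2\le n<D$.

*Step 2: the signals.* A *bank* consists of $m$ cycles of lengths $p_1,\dots,p_m$, with states $(\alpha,t)$. The base consists of $o$ and $2r+1$ banks, numbered $0,\dots,2r$. Using the coordinates of bank $a$, and any bracketing, define

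$$B_a=0\vee\bigwedge_{\alpha}\ \bigwedge_{t\ne0}(y_{\alpha,0}-y_{\alpha,t}).$$

Once $y$ is fixed we write $X(n)$ for $X(\sigma^ny)$. We have $B_a\ge0$, and $B_a(n)>0$ exactly when, on each cycle $\alpha$ of the bank, $y$ has a strict maximum at position $n\bmod p_\alpha$. By the Chinese remainder theorem:

(i) for every $y$, $B_a(n)$ is positive for at most one $n$ modulo $D$.

Taking $y$ on bank $a$ to be a multiple of the indicator of $t=0$, we also see that:

(ii) the coordinates of bank $a$ can be chosen so that $B_a(0)$ is any prescribed nonnegative number and $B_a(n)=0$ for $n\not\equiv0$.

Put $B=B_0$ and $I_a=(B_{2a-1}-B_{2a})/16$ for $a=1,\dots,r$. Use Lemma 4.1 to define, in order,

$$16\,A\circ\sigma=A+B,\tag{4.5}$$

$$16\,W_a\circ\sigma=2|W_a|-A+I_a\qquad(a=1,\dots,r),\tag{4.6}$$

$$C=\hat\varphi(W,\ W\circ\sigma,\ W\circ\sigma^s),\qquad 16\,G\circ\sigma=\min(G+B,\ C),\tag{4.7}$$

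$$Y=B\wedge G\wedge\hat\psi(W),$$

where $W=(W_1,\dots,W_r)$. Equation (4.6) has the form (4.2), because $2|W_a|=\max(W_a+W_a,\,-W_a-W_a)$. All sizes are polynomial. This uses the fact that the exponentially long shift $\sigma^s$ costs no states.

*Step 3: if $Y(y)>0$, there is a tiling.* We have $B(0)>0$ and $G(D)=G(0)>0$. By (i), $B(n)=0$ for $0<n<D$. By (4.7), $G(n+1)>0$ implies $C(n)>0$, and for $0<n<D$ it also implies $G(n)>0$. Descending from $n=D-1$, we find $C(n)>0$ for $0\le n<D$.

Let bit $a$ of $\beta(n)$ be $1$ if and only if $W_a(n)>0$. Since also $\hat\psi(W)>0$ at $y$, (4.3) gives (4.4).

*Step 4: if there is a tiling, then $Y(y)>0$ for some $y$.* Let $\beta$ satisfy (4.4). By (ii), choose bank $0$ so that $B(0)=1$ and $B(n)=0$ for $n\not\equiv0$. Then (4.5) gives

$$A(n)=\frac{16^{D-n}}{16^D-1}\qquad(1\le n\le D).\tag{4.8}$$

Fix $a$, and let $\epsilon(n)$ be $+1$ or $-1$ according as bit $a$ of $\beta(n)$ is $1$ or $0$. Define

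$$\rho(D)=\frac{\epsilon(D)}2,\qquad \rho(n)=\epsilon(n)\,\frac{1+\rho(n+1)}2\quad(n=D-1,\dots,1).$$

Then $0<|\rho(n)|<1$, the sign of $\rho(n)$ is $\epsilon(n)$, and $\rho(n+1)=2|\rho(n)|-1$ for $0<n<D$. The periodic extension $w$ of $\rho(n)A(n)$ therefore satisfies

$$16\,w(n+1)=2|w(n)|-A(n)\qquad(n\not\equiv0).$$

By (ii), banks $2a-1$ and $2a$ can be chosen so that $I_a(n)=0$ for $n\not\equiv0$ and $I_a(0)=16w(1)-2|w(0)|+A(0)$. Then $w$ solves (4.6) on the orbit of $y$, and uniqueness gives $W_a(n)=w(n)$.

Do this for every $a$. By (4.3) and (4.4), $C(n)>0$ for all $n$, and $\hat\psi(W)>0$ at $y$. By (4.7), $16\min_nG(n)\ge\min(\min_nG(n),0)$, so $G\ge0$ on the orbit. Now $B(0)>0$ gives $G(1)>0$, and inductively $G(n)>0$ for all $n\geq1$. In particular $G(0)=G(D)>0$, and so $Y(y)>0$. ∎

## 5. The complexity of convergence at a state

The signal $Y$ is a difference of two components, and nothing so far prevents both from oscillating when there is no tiling. The next lemma hides this oscillation behind a state at which the controller may wait for the best moment to leave. For a probability vector $\nu$ on the states of a network, write $\nu h=\sum_j\nu(j)h_j$.

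**LEMMA 5.1.** *Let a network on a base of order $D>1$ be given, together with probability vectors $\nu_0,\dots,\nu_r$ on its states, $r\ge1$. One can extend it in polynomial time to an MDP with zero rewards and $d^*=D$, containing a state $i$ such that $d_i=D$ if*

$$\nu_0h(y)>\max_{1\le a\le r}\nu_ah(y)\tag{5.1}$$

*for some $y$, and $d_i=1$ otherwise. Two decision states are added, with $2$ and $r+1$ alternatives. The new positive probabilities are $1$, $1/2$, or halves of entries of the $\nu_a$.*

PROOF. Let the base have $p$ cycles. Add a fresh copy of each cycle, and states $x_1,\dots,x_p$. For $\alpha<p$, state $x_\alpha$ moves with equal probabilities to $x_{\alpha+1}$ and to a fixed state of the $\alpha$th new cycle. State $x_p$ moves to a fixed state of the last new cycle.

Let *exit $a$* be the alternative that moves to $x_1$ with probability $1/2$, and according to $\nu_a$ otherwise. Add a state $\omega$, in which one may stay or take one of the exits $1,\dots,r$. Add a state $i$, in which one may move to $\omega$ or take exit $0$. The possible subchains are the cycles and $\{\omega\}$, so $d^*=D$.

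Consider a limit cycle $u$ for which $u(0)$ equals $y$ on the original base, and put

$$F_a(n)=\tfrac12\,\nu_ah(\sigma^ny)+\tfrac12\,u(n)_{x_1}.$$

The equation at $\omega$ is $u(n+1)_\omega=\max\{u(n)_\omega,F_1(n),\dots,F_r(n)\}$. Its periodic solutions are exactly the constants

$$\kappa\ge\max_n\max_{a\ge1}F_a(n).$$

The equation at $i$ then reads

$$u(n+1)_i=\max\{\kappa,F_0(n)\}.\tag{5.2}$$

If (5.1) fails at every point of the orbit of $y$, then $F_0(n)\le\kappa$ for all $n$, and $u(n)_i$ is constant. In particular, $d_i=1$ if (5.1) never holds.

Suppose now that (5.1) holds at $y$. The number $u(n)_{x_1}$ is an average, with weights at least $2^{-p}$, of one value from each new cycle. The position read on each cycle advances by one with $n$. Assign the value $\Lambda>0$ to the positions read at $n=0$, and zero to the others. Then $u(0)_{x_1}=\Lambda$, while $u(n)_{x_1}\le(1-2^{-p})\Lambda$ for $n\not\equiv0\pmod D$.

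Take $\kappa=\max_{a\ge1}F_a(0)$. For large $\Lambda$ we have $F_a(n)<\kappa$ for all $a\ge0$ and all $n\not\equiv0$, so this choice defines a limit cycle. Since $F_0(0)>\kappa$, (5.2) shows that $u(n)_i$ exceeds $\kappa$ exactly once in every $D$ steps. Hence $d_i=D$. ∎

Next we let a single state make all the decisions of a network in turn.

**LEMMA 5.2.** *Let $Y$ be a signal given by two inner states of a standard network on a base of odd order $D$. One can construct in polynomial time a network with one decision state, on a base of order greater than $1$, and probability vectors $\nu_0,\dots,\nu_r$, such that (5.1) holds at some point if and only if $Y$ is positive at some point.*

PROOF. By adding inner states that lead directly to $o$, we may assume that the inner states are $0,\dots,M-1$, where $M\ge2$ is a power of two. Let $Y=h_{x^+}-h_{x^-}$, and choose $M'$ with $MM'\equiv1\pmod D$.

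The new base consists of $\mathcal C\setminus\{o\}$, with the motion $c\mapsto c+M'$, and of a *clock*, which is a cycle of length $M$. Its order is $MD$. Write a vector on the new base as $(y,z)$, where $z=(z_0,\dots,z_{M-1})$ is the clock part, and put $y_o=z_0$.

The new inner states are $e_0,\dots,e_{2M-2}$. For $l\ge1$, state $e_l$ moves to $e_{l-1}$. State $e_0$ has an alternative $(j,k)$ for each old inner state $j$ and each $k\in K(j)$. This alternative moves

- to $e_{M+j-l-1}$ with probability $P_{jl}^k$, for each old inner state $l$;
- to $c-M'(M+j-1)$ with probability $P_{jc}^k$, for each $c\in\mathcal C\setminus\{o\}$;
- to clock position $1-j\pmod M$ with probability $P_{jo}^k\ge1/2$.

This is a network. Suppose that

$$2y_c-y_{c'}-z_t>0\qquad(c,c'\in\mathcal C,\ t\ne0).\tag{5.3}$$

We claim that the limit cycle $u$ through $(y,z)$ is given by

$$u(Mn+j)_{e_0}=h_j(\sigma^ny)\quad(0\le j<M),\qquad u(\tau)_{e_l}=u(\tau-l)_{e_0},\tag{5.4}$$

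where $h$ and $\sigma$ refer to the old network. On the base, $u(\tau)_c=y_{c+M'\tau}$, and clock position $t$ has the value $z_{t+\tau}$.

By uniqueness, it suffices to check the equation for $u(Mn+j)_{e_0}$. At time $Mn+j-1$, the three kinds of successor of alternative $(j,k)$ have the values

$$h_l(\sigma^{n-1}y),\qquad(\sigma^{n-1}y)_c,\qquad z_0=y_o,$$

respectively. By (4.1), the best of the alternatives $(j,k)$, $k\in K(j)$, yields $h_j(\sigma^ny)$, which is at least $\min y$.

An alternative $(j',k)$ with $j'\ne j$ puts probability at least $1/2$ on the value $z_{j-j'}$, and the rest on values at most $\max y$. By (5.3), $z_{j-j'}<2\min y-\max y\le\max y$. This alternative therefore yields at most $\frac12z_{j-j'}+\frac12\max y<\min y$. The claim follows.

Under (5.3), formula (5.4) gives

$$u(0)_{e_{M-x^+}}-u(0)_{e_{M-x^-}}=Y(\sigma^{-1}y).\tag{5.5}$$

Let $\lambda_1,\dots,\lambda_r$ be the coefficient vectors of the left sides of (5.3) and (5.5), regarded as linear forms in $u(0)$. If all these forms are positive, then $Y$ is positive somewhere. Conversely, if $Y(\sigma^{-1}y)>0$, all of them become positive on taking $z_0=y_o$ and the other $z_t$ sufficiently negative.

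The entries of each $\lambda_a$ sum to zero and are at most $2$ in absolute value. Let $\hat N$ be the number of states of the new network, let $\nu_0$ be uniform on them, and put $\nu_a=\nu_0-\lambda_a/(2\hat N)$. These are probability vectors, and (5.1) says exactly that all the forms are positive. ∎

We can now prove the main result.

**THEOREM 5.3.** *For a finite MDP with rational data and a state $i$, deciding (1.2) is coNEXP-complete. It remains coNEXP-hard when all rewards are zero, $d^*>1$, and $d_i$ is promised to be either $1$ or $d^*$, within each of the following two classes:*

(a) *every state has at most two alternatives, and all probabilities are multiples of $1/16$;*

(b) *there are at most three decision states, with no bound on their numbers of alternatives.*

PROOF. Membership is Theorem 3.3(b). Given an instance of TILING, construct $Y=h_{x^+}-h_{x^-}$ by Theorem 4.2. For (a), apply Lemma 5.1 with $r=1$ and with $\nu_0,\nu_1$ the unit masses at $x^+,x^-$. For (b), apply Lemma 5.2 and then Lemma 5.1. In both cases $d_i=d^*>1$ if a tiling exists, and $d_i=1$ otherwise. ∎

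REMARK 1. By the nondeterministic time hierarchy theorem, $\mathrm{NP}\ne\mathrm{NEXP}$. So deciding (1.2) is not in coNP. It is not in NP either, since otherwise

$$\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}.$$

Hence neither convergence at a state nor its failure has certificates that can be checked in polynomial time. No unproved hypothesis is involved. For $i\in R^*$, by contrast, convergence is certified by a maximal gain policy with an aperiodic subchain through $i$ [12].

REMARK 2. The problem stays coNEXP-hard for communicating MDPs. In the MDP of Theorem 5.3, give every state of $R^*$ an extra alternative, with reward $-1$, that leads to the uniform distribution on $\Omega$. Every state can now reach every other, while $g^*$, $R^*$ and $d^*$ are unchanged. By Lemma 3.1(a), every new limit cycle is an old one. Every old limit cycle becomes a new one after multiplication by a small positive number. So $d_i$ is unchanged.

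The construction needs many subchains, as Theorem 3.3(b) shows. With one subchain, the bound of that theorem is again exact.

**THEOREM 5.4.** *For MDPs with rational data in which every policy has a single subchain, deciding (1.2) is coNP-complete. Hardness holds with zero rewards.*

PROOF. Here $n^*=1$, so membership is Theorem 3.3(b).

Let $\varphi$ be a formula in $r$ variables. Take a base consisting of $o$ and one cycle $0,\dots,r+1$, of length $D=r+2$, and form

$$\hat\varphi(y_1-y_{r+1},\dots,y_r-y_{r+1})=h_{x^+}-h_{x^-}.$$

Now change $o$ so that it moves to the uniform distribution on the cycle. This merely restricts the limit cycles to those in which $y_o$ is the mean of $y$ over the cycle.

Let exit $\pm$ move to state $0$ with probability $3/4$, and to $x^\pm$ otherwise. Let $F^\pm(n)$ be its value against $u(n)$. Add states $e_1,\dots,e_D$, where $e_1$ takes exit $-$ and $e_{l+1}$ moves to $e_l$. Add a state $i$, in which one may move to any $e_l$ or take exit $+$. Every policy has the cycle as its only subchain, and every limit cycle satisfies

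$$u(n+1)_i=\max\Big\{F^+(n),\ \max_{n'}F^-(n')\Big\}.$$

If $\varphi$ is unsatisfiable, then $F^+\le F^-$ by (4.3), and $u(n)_i$ is constant.

Otherwise let $y_1,\dots,y_r\in\{-1,1\}$ encode a satisfying assignment, and put $y_{r+1}=0$ and $y_0=3$. All values lie in $[-1,3]$. Hence $F^+(0)>F^-(0)\ge2$, while $F^\pm(n)\le3/2$ for $n\not\equiv0$. So $u(n)_i$ is not constant. ∎

Finally we determine how large a final reward vector may have to be before it reveals that (1.2) fails. Let $\|\cdot\|$ be the maximum norm.

**THEOREM 5.5.** *There are constants $c_1,c_2>0$ with the following properties, for $N$-state MDPs with zero rewards in the class of Theorem 5.3(a).*

(a) *For infinitely many $N$ there is such an MDP, with a state $i$, for which $d_i>1$ and yet $v(n)_i$ converges for every integer vector with $\|v(0)\|\le\exp\exp(c_1\sqrt{N\log N})$.*

(b) *Whenever $d_i>1$, the sequence $v(n)_i$ fails to converge for some integer vector with $\|v(0)\|\le\exp\exp(c_2\sqrt{N\log N})$.*

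PROOF. (a) Take $o$ and two banks built on the first $m$ odd primes, whose product is $D$. Define $B=B_0$, $B_1$ and $A$ as in the proof of Theorem 4.2, and put

$$Y=B\wedge B_1\wedge\big((A-B_1)/16\big).$$

By (i), (4.8) and homogeneity, $Y(y)>0$ if and only if

$$0<B_1(y)<B(y)/(16^D-1).$$

By (ii) this occurs for some $y$. Lemma 5.1 therefore yields an MDP in the required class with $d_i=D$.

For an integer vector $y$ we have $B(y)\le2\|y\|$, and $B_1(y)>0$ implies $B_1(y)\ge16^{-N}$. Thus, if $v(0)$ is an integer vector with $\|v(0)\|\le16^{-N}(16^D-1)/2$, then $Y\le0$ on the whole orbit of its restriction $y$ to the base. The limit cycle approached from $v(0)$ passes through this $y$. Its $i$th component is constant, as noted after (5.2), so $v(n)_i$ converges.

It remains to observe that $N=\Theta(p_1+\dots+p_m)=\Theta(m^2\log m)$ and $\log D=\Theta(m\log m)$. Hence $\log D=\Theta(\sqrt{N\log N})$.

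(b) Some system (3.4) is feasible. It is homogeneous, has $Nd^*$ unknowns, and its coefficients are bounded multiples of $1/16$. By Cramer's rule it has an integer solution whose entries have a number of bits polynomial in $Nd^*$. Take $v(0)=u(0)$. Since $d^*$ is the order of a permutation of at most $N$ objects, Landau's bound gives $\log d^*=O(\sqrt{N\log N})$. ∎

REMARK 3. Deciding (1.2) is polynomial with no decision state and coNEXP-complete with three. We have not determined its complexity with one or two.
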